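# Feedback Capacity of AGN Channels When the Encoder Observes the Hidden Noise State: A Semidefinite Bound and Conditions for Its Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambous, Kourtellaris and Louka distinguish two formulations of feedback coding over additive Gaussian noise (AGN) channels with state space noise. In one, the state is hidden from the encoder. In the other, the encoder computes it from the feedback and an initial state known to both terminals. We treat a third formulation: the realization may be partially observable, and the encoder alone observes the state, causally. It includes Gaussian interference known causally to the transmitter ("dirty tape").

For every time-invariant realization, stable or not, with nondegenerate observation noise, a finite semidefinite program bounds the capacity from above and is within 0.255 bit of it. The bound equals the capacity if the realization is stable, its state and observation noises are correlated, and either the power is large enough or the hidden part of the state noise is small enough. A linear scheme is then optimal among all codes. Two explicit formulas follow. One holds for stable scalar states with correlated noises, above an explicit power threshold which can be zero. The other holds for white interference added to nonwhite noise with a positive rational spectrum, when the interference is weak or the power is high.

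## I. Introduction, Main Results, and Prior Work

### A. The Problem and the Main Results

Consider the AGN channel

$$Y_t=X_t+V_t,\qquad t=1,\dots,n,\qquad \frac1n\sum_{t=1}^n\mathbf E X_t^2\le\kappa,\quad \kappa>0, \tag{1}$$

where the noise $V_t$ is the output of a linear Gaussian system with state $S_t$. The first two formulations below are those of [1].

**Case I) Formulation.** The encoder knows the message and $Y^{t-1}$. This is the problem of Cover and Pombra [2].

**Case II) Formulation.** Both terminals know $S_1$, and $(S_1,V^{t-1})$ determines $S^t$. The input can then be written as a function of the state, as in [3].

A central point of [1] is that inputs which depend on $S^t$ are not admissible in Case I) when the realization is partially observable. This raises the question of what such inputs achieve when the encoder does have the state.

**Case III) Formulation.** The encoder knows the message, $Y^{t-1}$ and $S^t$. The decoder knows only $Y^n$. The realization may be partially observable. We denote the capacity by $C^{fb,E}(\kappa)$.

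In Cases I) and II) the entropy of the output given the message equals the entropy of the noise for every code, so only the output entropy has to be maximized. In Case III) both entropies depend on the code. The simplest instance, white noise plus white interference, is the dirty tape channel, whose capacity has no known closed form [11], [13].

**Main Results.** Let $\Theta(\kappa)$ be the value of the semidefinite program (4).

1. For every realization of Definition I.1, $C^{fb,E}(\kappa)\le\frac12\log\Theta(\kappa)$, and the gap is less than 0.255 bit (Theorem II.1).
2. For stable realizations with correlated state and observation noises, the gap is zero at all sufficiently large powers. At a given power it is zero whenever the hidden state noise is sufficiently small (Theorem III.1).
3. If in addition the state is scalar, then above an explicit power threshold the capacity is given by the root of a quartic (Corollary IV.1).
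4. Let white interference of variance $Q$, known causally to the encoder, be added to nonwhite noise with a positive rational spectrum and feedback capacity $C^{fb}$. For small $Q$ or large $\kappa$, the capacity $R$ solves $R=C^{fb}\big(\kappa-Q(1-e^{-2R})\big)$ (Corollary IV.2).

Outside the conditions of Theorem III.1 we do not determine the capacity exactly. In particular, we do not solve the memoryless dirty tape problem.

### B. The Noise Model and the Code Definition

**Definition I.1** (Noise realization). The noise is

$$S_{t+1}=AS_t+BW_t,\qquad V_t=CS_t+NW_t,\qquad N\ne0, \tag{2}$$

with $S_t\in\mathbb R^k$ and $W_t$ i.i.d. standard Gaussian in $\mathbb R^m$. The initial state $S_1$ has finite variance and is independent of $(W_t)$. The pair $(A,C)$ is observable. The realization is *stable* if all eigenvalues of $A$ lie in the open unit disc.

After scaling the channel and rotating $W_t$, we take

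$$N=(1,0,\dots,0),\qquad B=(b,\;B_h).$$

Then $b$ is the covariance between the state noise $BW_t$ and the observation noise $NW_t$, and $B_hB_h^T=\operatorname{cov}(S_{t+1}\mid S_t,V_t)$. We call $B_h$ the *hidden part*. The realization is fully observable in the sense of [1] exactly when $B_h=0$.

Observability of $(A,C)$ is only a normalization. Our converse depends only on the transfer function of (2), and our codes use only the observable part of the state.

**Definition I.2** (Case III code). The message $M$ is uniform on $\lceil e^{nR}\rceil$ values and independent of $(S_1,W^n)$. The inputs $X_t=e_t(M,S^t,Y^{t-1})$ satisfy (1), and the decoder is a function of $Y^n$. The capacity $C^{fb,E}(\kappa)$ is the supremum of the rates $R$ for which the average error probability can be made to tend to zero.

At time $t$ the encoder knows $NW_\tau$ and $BW_\tau$ for $\tau<t$. Our codes use $W$ only through these quantities.

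### C. Approach of this Paper

**Step 1.** We reveal to the decoder $m-1$ filtered combinations of the driving noise, which makes the conditional entropy independent of the code. Optimizing such a genie is in the spirit of Sato [19]. Here the genie is built from the dual of the semidefinite program.

**Step 2.** We represent a maximizer of the program by a bounded analytic function $\varphi$, using the "lurking isometry" argument of interpolation theory [22]. If $\varphi$ is a Blaschke product, a Schalkwijk–Kailath scheme [17] meets the bound. If it is not, complementary slackness forces the hidden part to be large.

### D. Related Literature

For Cases I) and II), Kim [4] gave a variational formula. Gattami [5] and Sabag, Kostina and Hassibi [6] gave finite convex programs. In [6] the realization may be partially observable, but the encoder does not see the state. Derpich and Østergaard [7] found a gap in Kim's proof that Schalkwijk–Kailath schemes are optimal. It was closed by Fay and Sabag [8] and by Su, Xu and Han [9]. Su and Han [10] describe these schemes by interpolation in the Hardy space. All these results correspond to $B_h=0$, after passing to the innovations form of the noise.

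Costa [12] showed that interference known *noncausally* costs nothing, and [14], [15] give feedback schemes for that setting. For *causal* knowledge and memoryless noise, Shannon's formula [11] is an optimization over random functions. Erez, Shamai and Zamir [13], extending work of Willems, came within 0.255 bit of Costa's bound by dithered modulo precoding, which we also use. Finite-alphabet channels with feedback and a state known to the encoder are studied in [16].

We know of no earlier exact evaluation of the Case III) capacity with $B_h\neq0$.

Section II gives the general bounds, Section III the exact capacity, and Section IV the examples. The longer proofs are in the Appendix.

## II. A Semidefinite Bound for Case III) Formulation

### A. Notation

Logarithms are natural, and $\int$ is the normalized integral over the unit circle. A sequence $X_1,X_2,\dots$ is identified with the series $\sum_tX_tz^{t-1}$.

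$\mathcal H^2$ is the Hardy space of series with real, square-summable coefficients (scalar, row or column), with norm $\|\cdot\|$. For matrices, $\|\cdot\|$ is the operator norm. A rational function is *stable* if it has no poles in the closed unit disc. $T_\varphi$ is multiplication by $\varphi$ on $\mathcal H^2$, and $\varphi^\sharp=(\varphi-\varphi(0))/z$. We put

$$f_s(z)=C(I-zA)^{-1}s,\qquad H(z)=N+zC(I-zA)^{-1}B,$$

so that $Y=X+HW+f_{S_1}$. The first entry of $H$ is $H_1=1+zf_b$, and $B_i$ is the $i$th column of $B$.

We use two published results.

**(F1)** (Wiener–Masani [20].) Let $\xi$ be a stationary vector process. The infimum of $\log\det\operatorname{cov}((a\xi)_t)$ over matrix polynomials $a$ with $a(0)=I$ equals $\int\log\det$ of the density of the absolutely continuous part of its spectrum.

**(F2)** (Douglas [21].) If $F_1F_1^T\preceq F_2F_2^T$, then $F_1=F_2E$ for some matrix $E$ with $\|E\|\le1$.

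### B. The Program and the General Bounds

**Definition II.1.** For symmetric $K\in\mathbb R^{k\times k}$, $p\in\mathbb R^k$ and $\theta\in\mathbb R$, let

$$P=\begin{pmatrix}K&p\\p^T&\theta-1\end{pmatrix},\qquad 
\mathcal L(P)=\begin{pmatrix}A^TKA+C^TC-K&A^Tp+C^T\\p^TA+C&\theta\end{pmatrix}, \tag{3}$$

and let $\pi(P)=\theta-1-2p^Tb+\operatorname{tr}(B^TKB)$. Define

$$\Theta(\kappa)=\sup\{\theta:\ P\succeq0,\ \ \mathcal L(P)\succeq0,\ \ \pi(P)\le\kappa\}. \tag{4}$$

We call $P$ *strictly feasible* if all three inequalities are strict.

The function $\Theta$ is concave, and $K=0$, $p=0$ shows that $\Theta(\kappa)\ge1+\kappa$. Writing $P[s,w]$ for the quadratic form of $P$, we have

$$\mathcal L(P)[s,w]=P[As,w]+(Cs+w)^2-s^TKs. \tag{5}$$

**Theorem II.1** (Capacity to within 0.255 bit). For every realization of Definition I.1 and every $\kappa>0$,

$$\tfrac12\log\Theta(\kappa)-\tfrac12\log\frac{\pi e}{6}\ \le\ C^{fb,E}(\kappa)\ \le\ \tfrac12\log\Theta(\kappa).$$

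The upper bound also holds if the decoder is given $S_1$.

The proof uses four lemmas. The first two give the lower bound.

**Lemma II.1** (Input filters).

(a) Strictly feasible points exist.

(b) Let $P$ be strictly feasible. There are a stable rational row $G$ with $G(0)=0$, and a scalar rational $g$ with $g$ and $1/g$ stable, such that $\|g\|^2+\|G\|^2<\kappa$ and

$$\|gx\|^2+\|y+Gx\|^2\ge\theta\,y(0)^2\quad\text{whenever } x\in\mathcal H^2,\ \ y=Hx\in\mathcal H^2. \tag{6}$$

The coefficients of $G$ lie in the span of $N$ and the rows of $B$.

(c) $\Theta(\kappa)$ is finite. If $1/H_1$ is stable, then $\Theta(\kappa)\le1+\kappa\|1/H_1\|_\infty^2$.

*Proof.* See Appendix A.

**Lemma II.2** (Modulo precoding). If $P$ is strictly feasible, then $C^{fb,E}(\kappa)\ge\frac12\log\theta-\frac12\log(\pi e/6)$.

*Proof.* See Appendix B.

**Definition II.2** (Certificate). A certificate is a pair $(x,\rho)$, where $x$ is a real rational column analytic at $0$, the function $y=Hx$ has $y(0)\neq0$, and

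$$\|y+Gx\|^2\le\rho+\|G\|^2\qquad\text{for every row }G\in z\mathcal H^2. \tag{7}$$

Taking $G=0$ gives $\rho\ge\|y\|^2\ge y(0)^2$. Scaling $G$ gives $\|Gx\|\le\|G\|$. Hence $x$ and $y$ are stable, and $|x|\le1$ on the unit circle.

**Lemma II.3** (Converse). For every certificate,

$$C^{fb,E}(\kappa)\le\tfrac12\log\frac{\kappa+\rho}{y(0)^2},$$

even if the decoder is given $S_1$.

*Proof.* See Appendix C.

**Lemma II.4** (Duality). There is a certificate with the following properties.

(a) $(\kappa+\rho)/y(0)^2\le\Theta(\kappa)$.

(b) If $P$ is a maximizer of (4) and $u$ is a row with $\mathcal L(P)\succeq\operatorname{diag}(u^Tu,0)$, then $u(I-zA)^{-1}Bx(z)\equiv0$.

*Proof.* See Appendix D.

*Proof of Theorem II.1.* By convexity and Lemma II.1(a), $\Theta$ is the supremum of $\theta$ over strictly feasible points. Lemma II.2 therefore gives the lower bound. Lemmas II.3 and II.4(a) give the upper bound. ∎

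**Remark II.1** (Relation to known formulas). For $B_h=0$, (4) is the program of [5], [6], written for the transposed realization $(A^T,C^T,b^T)$. In this form the hidden part enters through one extra power term, $\operatorname{tr}(B_h^TKB_h)$. For $b=0$ we get $\Theta=1+\kappa$, which is Costa's bound.

## III. Exact Capacity for Stable Realizations

In this section $A$ is stable.

### A. A Linear Coding Scheme

Let $\varphi$ be a finite Blaschke product with real coefficients and $0<\varphi(0)<1$. Let $\Pi$ be the orthogonal projection onto the finite-dimensional space $\mathcal K=\mathcal H^2\ominus\varphi\mathcal H^2$. Recall that $\Pi=I-T_\varphi T_\varphi^*$, that $\varphi^\sharp\in\mathcal K$, and that $\|\varphi^\sharp\|^2=1-\varphi(0)^2$. Define

$$\mathcal P(\varphi)=\Big\|\frac{\varphi^\sharp}{\varphi(0)}-\Pi f_b\Big\|^2+\sum_{i=2}^m\|\Pi f_{B_i}\|^2. \tag{8}$$

The scheme below places zeros in the map from noise to output, as in [18], [4], [10], now simultaneously for all components of $W$. The initial state is cancelled in advance, as known interference is in [14], [15].

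**Lemma III.1.** If $\mathcal P(\varphi)\le\kappa$, then $C^{fb,E}(\kappa)\ge-\log\varphi(0)$.

*Proof.* Let $f_B=(f_{B_1},\dots,f_{B_m})$ and $G=z\big(\varphi^\sharp N/\varphi(0)-\Pi f_B\big)$. Then $\|G\|^2=\mathcal P(\varphi)$. Every entry of

$$H+G=\varphi N/\varphi(0)+z(I-\Pi)f_B$$

lies in $\varphi\mathcal H^2$.

Represent the message by a point $\psi_M$ in the unit ball of $\mathcal K$, and put $W=\sum_{t\le n}W_tz^{t-1}$. Transmit the first $n$ coefficients of

$$X=\psi_M-\Pi f_{S_1}+GW.$$

This is causal because $G(0)=0$. The expected energy is at most $n\kappa+O(1)$, so a bounded number of idle channel uses restores (1).

The series $\bar Y=X+HW+f_{S_1}$ satisfies $\Pi\bar Y=\psi_M$ and $\mathbf E\|\bar Y\|^2=O(n)$. Write $\bar Y=Y+z^nY'$, where $Y$ is the polynomial of received symbols. Let $\Gamma f=\Pi(zf)$ on $\mathcal K$. The eigenvalues of $\Gamma$ are the zeros of $\varphi$, so $|\det\Gamma|=\varphi(0)$ and $\Gamma^n\to0$ exponentially. The decoder computes

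$$\Gamma^{-n}\Pi Y=\Gamma^{-n}\psi_M-\Pi Y',\qquad \mathbf E\|\Pi Y'\|^2=O(n).$$

Identify $\mathcal K$ isometrically with $\mathbb R^d$. Take as message points all points of the lattice $\Gamma^n(n\mathbb Z^d)$ in the unit ball. Their number is asymptotic to a constant times $n^{-d}\varphi(0)^{-n}$. By Chebyshev's inequality, rounding to $n\mathbb Z^d$ fails with probability $O(1/n)$. ∎

### B. The Capacity Theorem

For $\theta>0$, the constraint $\mathcal L(P)\succeq0$ is equivalent to the Riccati inequality

$$\mathcal R(P):=A^TKA+C^TC-K-\theta^{-1}(A^Tp+C^T)(A^Tp+C^T)^T\succeq0. \tag{9}$$

**Theorem III.1** (Exact capacity). Let the realization be stable. Then (4) has a maximizer, and the following hold.

(a) If some maximizer satisfies the Riccati equation $\mathcal R(P)=0$, then

$$C^{fb,E}(\kappa)=\tfrac12\log\Theta(\kappa)=\max\{-\log\varphi(0):\ \mathcal P(\varphi)\le\kappa\}. \tag{10}$$

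The maximum is attained by a Blaschke product of degree at most $k+1$.

(b) Let $b\neq0$. There is $\eta>0$, depending only on $(A,b,C)$, such that every maximizer satisfies $\mathcal R(P)=0$, and hence (10) holds, whenever

$$\|B_h\|^2\le\eta\min\{\kappa,\sqrt\kappa\}.$$

(c) If in addition $H_1$ has no zeros in the closed unit disc, the condition in (b) can be replaced by $\|B_h\|^2\le\eta\max\{1,\sqrt\kappa\}$.

*Proof.* See Appendix E.

**Remark III.1.** By (b), every stable realization with $b\ne0$ satisfies (10) at all large powers, whatever the size of its hidden part. By (c), one positive bound on $\|B_h\|$ suffices for all powers. Whenever (10) holds, giving $S_1$ to the decoder does not increase capacity.

## IV. Application Examples

### A. Scalar State

Consider

$$S_{t+1}=aS_t+\beta W_t^1+\gamma W_t^2,\qquad V_t=S_t+W_t^1,\qquad |a|<1,\quad\beta\ne0.$$

Up to normalization, this is the stable, time-invariant scalar example of [1] with correlated noises.

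**Corollary IV.1.** Put $\sigma=\operatorname{sgn}\beta$ and

$$\theta_0=\Big(\frac{\beta^2+\gamma^2}{\beta}-a\Big)^2,\qquad \kappa_0=\frac{\gamma^2\max\{\theta_0-1,\,0\}}{\beta^2+\gamma^2}.$$

For every positive $\kappa\ge\kappa_0$ we have $C^{fb,E}(\kappa)=-\log r$, where $r$ is the smallest positive root of

$$\kappa r^2(1+\sigma ar)^2=(1-r^2)\Big[\big(1+\sigma(a-\beta)r\big)^2+\gamma^2r^2\Big]. \tag{11}$$

*Proof.* Fix $\theta>1$ and write $p=(\theta-1)u$. Lowering $K$ lowers $\pi$ and raises $\mathcal R$. So we take the least value allowed by $P\succeq0$, namely $K=(\theta-1)u^2$. Then

$$\pi=(\theta-1)\big[(1-\beta u)^2+\gamma^2u^2\big],\qquad \mathcal R=\frac{\theta-1}{\theta}\big[(1-au)^2-\theta u^2\big].$$

With $r=\theta^{-1/2}$, the condition $\mathcal R\ge0$ confines $u$ to the interval with endpoints $\pm r/(1\pm ar)$. This interval shrinks as $\theta$ grows. Hence the least power $\kappa(\theta)$ is continuous, and is strictly increasing where it is positive. It follows that $\Theta$ is the solution of $\kappa(\theta)=\kappa$.

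The unconstrained minimizer $u=\beta/(\beta^2+\gamma^2)$ is interior to the interval exactly when $\theta<\theta_0$. If $\theta_0>1$, then $\kappa(\theta_0)=\kappa_0$. So for $\kappa\ge\kappa_0$ the minimum is at the endpoint $u=\sigma r/(1+\sigma ar)$. There $\mathcal R=0$, and $\pi=\kappa$ is equation (11). Theorem III.1(a) completes the proof. ∎

For $\gamma=0$ and $|a-\beta|\le1$, (11) is Kim's formula for first-order ARMA noise [4].

**Example IV.1.** Take $a=0$ and $\beta=\gamma=\frac12$. This is moving average noise plus causally known white interference of variance $\frac14$. Here $\kappa_0=0$, so (11) gives the capacity at every power.

One bit per channel use requires exactly $\kappa=15/8$. It requires $27/16$ if the interference is absent, and about $2.57$ if the encoder does not observe it.

### B. Dirty Tape with Colored Noise and Feedback

Let $V_t=V_t^\circ+D_t$. The process $V^\circ$ is stationary, Gaussian and nonwhite, with a rational spectrum bounded away from zero. Let $C^{fb}$ be its feedback capacity. The interference $D_t$ is i.i.d. Gaussian with variance $Q$, independent of $V^\circ$. The inputs are $X_t=e_t(M,D^t,Y^{t-1})$, and neither terminal knows the initial state of $V^\circ$.

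**Corollary IV.2.** There is $\eta>0$, depending only on the spectrum of $V^\circ$, such that for $Q\le\eta\max\{1,\sqrt\kappa\}$ the capacity is the unique solution $R$ of

$$R=C^{fb}\big(\kappa-Q(1-e^{-2R})\big). \tag{12}$$

*Proof.* See Appendix F.

In this range the interference costs exactly $Q(1-e^{-2R})$ in power at rate $R$, whatever the order of the noise. It would cost nothing if known noncausally, and cancelling it outright would cost $Q$.

## V. Conclusion

When the encoder observes the noise state, the program (4) gives the feedback capacity to within 0.255 bit for all realizations of Definition I.1. For stable realizations it gives the capacity exactly whenever its Riccati inequality is tight at a maximizer. If the state and observation noises are correlated, this happens at high power and for weak hidden noise. The exact capacity in the remaining cases is left open.

## VI. Appendix

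### A. Proof of Lemma II.1

(a) We use the following elementary fact twice. If a quadratic form $q$ is positive definite on the kernel of a linear form $\ell$, then $q+\tau\ell^2\succ0$ for large $\tau$.

By observability, choose a column $J$ such that all eigenvalues of $A+JC$ have modulus greater than one. Choose $K_0\succ0$ with $(A+JC)^TK_0(A+JC)\succ K_0$. Then $A^TK_0A-K_0$ is positive definite on $\ker C$. So for large $\tau$ the form

$$q(s,w)=s^T(A^TK_0A-K_0)s+\tau w^2$$

is positive definite on $\{Cs+w=0\}$. For $P=\varepsilon\operatorname{diag}(K_0,\tau)$, (5) gives $\mathcal L(P)=\varepsilon q+(Cs+w)^2$. This $P$ is strictly feasible for small $\varepsilon$.

(b) We construct an auxiliary Gaussian process. Let $(\xi_t,\nu_t)\in\mathbb R^k\times\mathbb R$ have covariance $P$, and let $w_t$ be a fresh standard Gaussian variable. By (5), the vector

$$(A^T\xi_t+C^Tw_t,\ \ \nu_t+w_t) \tag{13}$$

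has covariance $\mathcal L(P)+\operatorname{diag}(K,0)$. Using fresh randomness, split it as $\omega_t+(\xi_{t+1},0)$, where $\omega_t$ and $\xi_{t+1}$ are independent Gaussian vectors with covariances $\mathcal L(P)$ and $K$. Then draw $\nu_{t+1}$ given $\xi_{t+1}$ so that the pair has covariance $P$.

Thus $\xi_{t+1}$ is a linear function of $\xi_t$ plus independent noise. That noise has positive definite covariance, because $K\succ0$ and $\mathcal L(P)\succ0$. Since the recursion preserves the covariance $K$, it is stable by Lyapunov's theorem. Take its stationary version.

The sequence $\omega_t$ is white. Indeed, $\omega_t$ is independent of $\xi_{t+1}$, and all later $\omega$'s are functions of $\xi_{t+1}$ and fresh randomness.

Let $\chi_t=N^T\nu_t-B^T\xi_t$. Then $\mathbf E|\chi_t|^2=\pi(P)$, and $\chi_t$ is independent of $w_\tau$ for $\tau\ge t$. Projection onto the process $w$ gives

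$$\chi_t=\sum_{i\ge1}G_i^Tw_{t-i}+\chi_t'.$$

Here $G=\sum_i G_iz^i$ is stable and rational, with coefficients in the stated span. The process $\chi'$ is uncorrelated with $w$ and has a bounded rational spectral density $S'$. Let $g$ be the minimum phase factor of $\operatorname{tr}S'+\varepsilon$. For small $\varepsilon>0$,

$$\|g\|^2+\|G\|^2=\pi(P)+\varepsilon<\kappa.$$

Now let $x$ and $y=Hx$ be in $\mathcal H^2$. Define $s_0=0$ and $s_{j+1}=As_j+Bx_j$, so that $y_j=Cs_j+Nx_j$. By observability, $s_j$ is a fixed linear function of $(x_i,y_i)_{j\le i<j+k}$, so $(s_j)$ is square summable. From (13),

$$(s_j^T,\,Nx_j)\,\omega_{-j}=y_jw_{-j}+x_j^T\chi_{-j}+s_{j+1}^T\xi_{-j}-s_j^T\xi_{-j+1}.$$

Sum over $j\ge0$. The last two terms telescope to zero. Taking variances and using $S'\preceq|g|^2I$, we get

$$\sum_{j\ge0}\mathcal L(P)[s_j,Nx_j]\le\|y+Gx\|^2+\|gx\|^2.$$

The term $j=0$ equals $\theta y(0)^2$, and the others are nonnegative. This proves (6).

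(c) It suffices to bound $\theta$ at strictly feasible points. Take $x=\det(I-zA)N^T$ in (6). Then $y$ is a polynomial with $y(0)=1$, and the left side of (6) is bounded in terms of $\kappa$.

If $1/H_1$ is stable, take $x=N^T/H_1$. Then $y=1$ is orthogonal to $Gx$, and so $\theta\le1+\kappa\|1/H_1\|_\infty^2$. ∎

### B. Proof of Lemma II.2

The input is $X=gZ+GW$, with $g$ and $G$ from Lemma II.1. The sequence $Z$, defined below, will be i.i.d., uniform on $[-\sqrt3,\sqrt3)$, and independent of $W$. For a window length $\ell$,

$$(Y_t,\dots,Y_{t+\ell})^T=\mathbf T_\ell\,(Z_t^{t+\ell},W_t^{t+\ell})+d_t.$$

Here $\mathbf T_\ell$ is the truncated Toeplitz matrix of the row $(g,\,H+G)$. The vector $d_t$ is a linear function of $(S_1,Z^{t-1},W^{t-1})$ which the encoder knows at time $t$.

Let $\lambda$ be the row that gives the best linear estimate of $Z_t$ from $\mathbf T_\ell(Z_t^{t+\ell},W_t^{t+\ell})$, and let $E_t$ be the error. Its variance is the squared distance from the coordinate vector of $Z_t$ to the row space of $\mathbf T_\ell$. This equals $1/\theta_\ell$, where

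$$\theta_\ell=\min\{|\alpha|^2+|v|^2:\ \alpha_0=1,\ \mathbf T_\ell(\alpha,v)=0\}.$$

We claim that $\liminf\theta_\ell\ge\theta$. If the lower limit is finite, a weak limit of minimizers gives $\alpha,v\in\mathcal H^2$ with

$$\alpha(0)=1,\qquad g\alpha+(H+G)v=0,\qquad \|\alpha\|^2+\|v\|^2\le\liminf\theta_\ell.$$

Put $x=-v/g$. Then $y=Hx=\alpha-Gx$ is in $\mathcal H^2$ and $y(0)=1$. By (6), $\|v\|^2+\|\alpha\|^2\ge\theta$, which proves the claim.

Draw all codeword symbols $c_t(i)$ independently and uniformly modulo $\sqrt{12}$. The encoder sets

$$Z_t=[c_t(M)-\lambda d_t]\bmod\sqrt{12}.$$

Averaged over codebooks, $Z$ has the required law. For $t\le n'=n-\ell$ the decoder computes

$$\lambda(Y_t,\dots,Y_{t+\ell})^T\equiv c_t(M)-E_t\pmod{\sqrt{12}}.$$

It looks for a unique codeword within squared distance $n'(1/\theta_\ell+\varepsilon)$ on the torus.

The sequence $E_t$ is stationary and $\ell$-dependent, so the true codeword passes with probability tending to one. A volume bound shows that each other codeword passes with probability at most $\big(2\pi e(1/\theta_\ell+\varepsilon)/12\big)^{n'/2}$.

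The mean power is at most $\|g\|^2+\|G\|^2<\kappa$. By Markov's inequality, a fraction of codebooks bounded away from zero satisfies (1), and some of these have vanishing error. Let $\varepsilon\to0$ and $\ell\to\infty$. ∎

### C. Proof of Lemma II.3

Take codes of rate $R$ with vanishing error probability. Each $X_t$ is a function of $(M,S_1,W^{t-1})$.

*Step 1: a stationary limit.* Let $\zeta_t=(X_t,W_t^T)^T$ for $1\le t\le n$, and $\zeta_t=0$ otherwise. The sequences $j\mapsto\frac1n\sum_t\mathbf E\zeta_{t+j}\zeta_t^T$ are positive semidefinite and uniformly bounded. Along a subsequence they converge to the covariance function of a stationary process $(\bar X,\bar W)$.

The process $\bar W$ is white with identity covariance, and $\bar X_t$ is uncorrelated with $\bar W_\tau$ for $\tau\ge t$. Hence $\bar X=G\bar W+\bar Z$, with $G\in z\mathcal H^2$ and $\bar Z$ uncorrelated with $\bar W$. Let $\mu$ be the density of the absolutely continuous part of the spectrum of $\bar Z$. Then $\|G\|^2+\int\mu\le\kappa$.

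We shall prove that

$$R+\log|y(0)|\le\tfrac12\int\log\big(\mu|x|^2+|y+Gx|^2\big). \tag{14}$$

Jensen's inequality, $|x|\le1$ and (7) bound the right side by $\frac12\log(\kappa+\rho)$, which gives the lemma.

Multiplying $x$ and $y$ by a polynomial without zeros in the closed disc adds the same constant to both sides of (14). So we may assume that $x$ and $y$ are polynomials.

*Step 2: the genie.* Write $x=u\tilde x$, where $u$ is a scalar polynomial and the entries of $\tilde x$ are coprime. Note that $u(0)\ne0$. By the Euclidean algorithm, after rescaling $u$, there is a polynomial matrix $\Omega$ with $\det\Omega=1$ and $\Omega\tilde x=(1,0,\dots,0)^T$.

Let $\Omega_1$ be its first row and $\Omega_2$ its remaining rows, and write $\Omega^{-1}=(\tilde x,\ \tilde\Omega)$. Then $H=(H\tilde x)\Omega_1+H\tilde\Omega\,\Omega_2$. Define

$$O=\Omega_2W,\qquad \tilde Y=u\,(Y-f_{S_1}-H\tilde\Omega\,O)=uX+y\,\Omega_1W.$$

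The triple $(S_1,\tilde Y^n,O^n)$ determines $Y^n$.

Given $(M,S_1,W^{t-1})$, the vector $(\tilde Y_t,O_t)$ is an affine function of $W_t$ with matrix $\operatorname{diag}(y(0),I)\,\Omega(0)$. This matrix has determinant $y(0)$. By induction, $(M,S_1,\tilde Y^{t},O^{t})$ determines $W^{t}$. The chain rule for differential entropy $h$ gives

$$h(\tilde Y^n,O^n\mid M,S_1)=\tfrac{nm}2\log(2\pi e)+n\log|y(0)|.$$

By Fano's inequality, even for a decoder that knows $S_1$,

$$nR-o(n)\le h(\tilde Y^n,O^n)-\tfrac{nm}2\log(2\pi e)-n\log|y(0)|. \tag{15}$$

*Step 3: the joint entropy.* Filtering $(\tilde Y,O)$ by a matrix polynomial $a$ with $a(0)=I$ preserves the entropy of the first $n$ terms. That entropy is therefore at most $\frac n2\log\det(2\pi e\,\Sigma_n)$, where $\Sigma_n$ is the average second moment matrix of the first $n$ filtered terms.

These terms are a fixed polynomial filter of $\zeta$. Including the terms after time $n$ in the sum only increases $\Sigma_n$, and the resulting matrix converges to the corresponding covariance for $(\bar X,\bar W)$. Minimizing over $a$ and using (F1) and (15), we obtain

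$$R+\log|y(0)|\le\tfrac12\int\log\det\Big(\mathbf M\mathbf M^*+\operatorname{diag}(|u|^2\mu,0,\dots,0)\Big),\qquad 
\mathbf M=\begin{pmatrix}uG+y\Omega_1\\ \Omega_2\end{pmatrix}.$$

The determinant equals $|\det\mathbf M|^2+|u|^2\mu\det(\Omega_2\Omega_2^*)$. Multiplying $\mathbf M$ by $\Omega^{-1}$ shows that $\det\mathbf M=Gx+y$.

By Cramer's rule, the entries of $\tilde x$ are the signed maximal minors of $\Omega_2$. The Cauchy–Binet formula then gives $\det(\Omega_2\Omega_2^*)=|\tilde x|^2$. This proves (14). ∎

### D. Proof of Lemma II.4

By Lemma II.1, (4) is strictly feasible and finite. Strong duality gives multipliers $\Xi_0\succeq0$ and $\lambda\ge0$ with

$$\Theta=\sup_{P\succeq0}\big\{\theta+\operatorname{tr}(\Xi_0\mathcal L(P))+\lambda(\kappa-\pi(P))\big\}.$$

Moreover, $\operatorname{tr}(\Xi_0\mathcal L(P))=0$ for every maximizer $P$ of (4).

Put $\Xi=\Xi_0+\operatorname{diag}(0,1)$, $\bar A=\operatorname{diag}(A,1)$ and $\bar B=\binom{-B}{N}$. Then $\pi(P)=\operatorname{tr}(\bar B^TP\bar B)$. By (5), finiteness of the supremum and its value give

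$$\bar A\,\Xi\bar A^T\preceq\operatorname{diag}(\Xi_{11},0)+\lambda\bar B\bar B^T,\qquad \Theta=\lambda\kappa+(C,1)\,\Xi\,(C,1)^T. \tag{16}$$

The last diagonal entry shows that $\lambda\ge1$.

Write $\Xi=\lambda\Phi\Phi^T$, where $\Phi$ has first $k$ rows $\Phi_1$ and last row $\Phi_2$. By (F2) and (16), there is a contraction $\binom EF$ with

$$\Phi_1E=A\Phi_1+BF,\qquad \Phi_2=NF. \tag{17}$$

Since $\Xi\succeq\operatorname{diag}(0,1)$, (F2) also gives a unit vector $\zeta$ with $\Phi_1\zeta=0$ and $(\Phi_2\zeta)^2\ge1/\lambda$. Replacing $E$ by $(I-\zeta\zeta^T)E$ preserves (17) and the contraction property. So we may assume that $\zeta^TE=0$.

Define $x_j=FE^j\zeta$, $s_j=\Phi_1E^j\zeta$ and $v=C\Phi_1+\Phi_2$. By (17), $s_0=0$ and $s_{j+1}=As_j+Bx_j$. Hence $y=Hx$ has coefficients $y_j=vE^j\zeta$, and $y(0)^2\ge1/\lambda$.

For $G\in z\mathcal H^2$, the $j$th coefficient of $y+Gx$ is $v_j\zeta$, where $v_0=v$ and $v_{j+1}=v_jE+G_{j+1}F$. Since $v_jE=v_j(I-\zeta\zeta^T)E$ and $\binom EF$ is a contraction,

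$$|v_{j+1}|^2\le|v_j|^2-(v_j\zeta)^2+|G_{j+1}|^2.$$

Summing over $j$ gives (7) with $\rho=|v|^2$. By (16), $(\kappa+\rho)/y(0)^2\le\lambda(\kappa+|v|^2)=\Theta$. This proves (a).

For (b), $\operatorname{tr}(\Xi_0\mathcal L(P))=0$ forces $u\,\Xi_{11}u^T=0$, so $u\Phi_1=0$. Thus $us_j=0$ for all $j$. Finally, $\sum_js_{j+1}z^j=(I-zA)^{-1}Bx$. ∎

### E. Proof of Theorem III.1

*Step 1: existence of a maximizer.* For feasible $P$ we have $0\preceq K\preceq A^TKA+C^TC$. Iterating gives $s^TKs\le\|f_s\|^2$. Since $P\succeq0$,

$$\kappa\ge\theta-1-2p^Tb+b^TKb\ge\big(\sqrt{\theta-1}-\sqrt{b^TKb}\,\big)^2.$$

So the feasible set is compact, a maximizer exists, and

$$\Theta(\kappa)-1-\kappa\le2\|f_b\|\sqrt\kappa+\|f_b\|^2. \tag{18}$$

Fix any maximizer $P$. Its entry $\theta=\Theta$ exceeds $1$.

*Step 2: representation by analytic functions.* Factor $P[s,w]=|Ls+lw|^2$, where $L$ has $k+1$ rows and $l\in\mathbb R^{k+1}$. Factor $\mathcal R(P)=U^TU$, and put $e=(p^TA+C)/\sqrt\theta$. Then (5) reads

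$$|LAs+lw|^2+(Cs+w)^2=|Ls|^2+(es+\sqrt\theta\,w)^2+|Us|^2.$$

The correspondence below is therefore isometric on its domain, and it extends to a contraction $\mathcal U$:

$$\mathcal U\begin{pmatrix}LAs+lw\\Cs+w\end{pmatrix}=\begin{pmatrix}Ls\\es+\sqrt\theta\,w\\Us\end{pmatrix},\qquad
\mathcal U=\begin{pmatrix}\mathsf A&\mathsf B\\\mathsf C_0&\mathsf D_0\\\mathsf C_1&\mathsf D_1\end{pmatrix}. \tag{19}$$

If $U=0$, we omit the last block row and choose $\mathcal U$ orthogonal.

Let $\varphi=\mathsf D_0+z\mathsf C_0(I-z\mathsf A)^{-1}\mathsf B$, and let $\delta_i$ be the entries of $\mathsf D_1+z\mathsf C_1(I-z\mathsf A)^{-1}\mathsf B$. These are rational functions of degree at most $k+1$. Because $\mathcal U$ is a contraction, $|\varphi|^2+\sum_i|\delta_i|^2\le1$ in the disc. If $U=0$, then $\varphi$ is a Blaschke product.

Setting $w=0$ in (19) gives $L=\mathsf ALA+\mathsf BC$. Since $A$ is stable, $L=\sum_{j\ge0}\mathsf A^j\mathsf BCA^j$. The other rows of (19) then give

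$$e=C\varphi(A),\qquad U_i=C\delta_i(A),$$

where $U_i$ is the $i$th row of $U$.

Setting $s=0$ and $w=1$ shows that $\mathcal U$ maps $(l,1)$ to $(0,\sqrt\theta,0)$, which has the same norm. Hence $\mathcal U^T$ maps the second vector back to the first, that is, $(\mathsf C_0,\mathsf D_0)=(l^T,1)/\sqrt\theta$. Using $p^T=l^TL$, we get

$$\varphi(0)=\theta^{-1/2},\qquad p^Ts=\sqrt\theta\,\langle\varphi^\sharp,f_s\rangle. \tag{20}$$

The $j$th coefficient of $T_\varphi^*f_s$ is $C\varphi(A)A^js$. Solving the Lyapunov equation $K=A^TKA+C^TC-e^Te-U^TU$ therefore gives

$$s^TKs=\|f_s\|^2-\|T_\varphi^*f_s\|^2-\sum_i\|T_{\delta_i}^*f_s\|^2. \tag{21}$$

*Step 3: proof of (a).* If $U=0$, then (21) says that $s^TKs=\|\Pi f_s\|^2$. With (20), expanding (8) gives $\mathcal P(\varphi)=\pi(P)\le\kappa$. By Lemma III.1, the rate $-\log\varphi(0)=\frac12\log\Theta$ is achievable. Theorem II.1 gives the converse, and (10) follows.

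*Step 4: an outer slack.* Suppose from now on that $U\ne0$. Then $1-|\varphi|^2$ is not identically zero on the circle. By the Fejér–Riesz theorem, $1-|\varphi|^2=|\delta|^2$, where $\delta$ is a ratio of real polynomials of degree at most $k+1$ without zeros in the open disc. Define $K'$ by

$$s^TK's=\|f_s\|^2-\|T_\varphi^*f_s\|^2-\|T_\delta^*f_s\|^2,$$

and let $P'$ be $P$ with $K$ replaced by $K'$. We check the three constraints for $P'$.

First, the functions $\delta_i/\delta$ are analytic in the disc, with $\sum_i|\delta_i/\delta|^2\le1$. Thus $\sum_i\|T_{\delta_i}^*f\|^2\le\|T_\delta^*f\|^2$ for all $f$. It follows that $K'\preceq K$ and $\pi(P')\le\kappa$.

Second, $\mathcal R(P')=u^Tu$ with $u=C\delta(A)$. Hence $\mathcal L(P')\succeq\operatorname{diag}(u^Tu,0)$.

Third, apply the inequality $\|T_\varphi^*f\|^2+\|T_\delta^*f\|^2\le\|f\|^2$ to $f=w+zf_s$. By (20), $T_\varphi^*f=(w+p^Ts)/\sqrt\theta+zT_\varphi^*f_s$. Likewise $\|T_\delta^*f\|\ge\|T_\delta^*f_s\|$. Therefore

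$$s^TK's\ge\frac{(w+p^Ts)^2}{\theta}-w^2.$$

The choice $w=p^Ts/(\theta-1)$ gives $K'\succeq pp^T/(\theta-1)$, so $P'\succeq0$.

Thus $P'$ is also a maximizer. Let $x=(x^{(1)},x^{(h)})$ be the certificate of Lemma II.4, split into its first entry and the rest. Part (b) of that lemma, applied to $P'$, gives

$$q_1x^{(1)}+q_hx^{(h)}=0,\qquad (q_1,\,q_h)=C(I-zA)^{-1}\Delta\,(b,\,B_h),\qquad\Delta=\frac{\delta(A)}{\delta(0)}. \tag{22}$$

*Step 5: the hidden part must be large.* Assume $b\neq0$. The constants $c_i>0$ below depend only on $(A,b,C)$.

The function $\delta/\delta(0)$ is a ratio of two products of at most $k+1$ factors $1-\alpha z$ with $|\alpha|\le1$. The matrices $(I-\alpha A)^{\pm1}$ are uniformly bounded for such $\alpha$. So $\|\Delta^{\pm1}\|\le c_1$, and $|q_h|\le c_2\|B_h\|$ on the circle.

By observability, $s\mapsto\det(I-zA)f_s$ is an injective linear map into polynomials of degree less than $k$. On the circle, the geometric mean of the modulus of such a polynomial is at least $2^{-k}$ times the modulus of its largest coefficient. Also $\int\log|\det(I-zA)|=0$. Taking $s=\Delta b$, for which $|s|\ge|b|/c_1$, we obtain

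$$\exp\int\log|q_1|\ge c_3.$$

Now $x^{(1)}(0)=y(0)\ne0$, so (22) rules out $B_h=0$. From (22) and $|x|\le1$, almost everywhere on the circle,

$$|x^{(1)}|^{-2}\ge1+\frac{|q_1|^2}{c_2^2\|B_h\|^2}.$$

Take logarithms and integrate. Use $\log|x^{(1)}(0)|\le\int\log|x^{(1)}|$ on the left, and the convexity of $\tau\mapsto\log(1+e^\tau)$ on the right. This gives $y(0)^{-2}\ge1+c_4/\|B_h\|^2$.

Lemma II.4(a) and $\rho\ge y(0)^2$ give $\Theta\ge1+\kappa/y(0)^2$. Hence

$$\|B_h\|^2\,\big(\Theta(\kappa)-1-\kappa\big)\ge c_4\,\kappa. \tag{23}$$

With (18), this yields $\|B_h\|^2\ge c_5\min\{\kappa,\sqrt\kappa\}$. So (b) holds with any $\eta<c_5$.

Under the hypothesis of (c), Lemma II.1(c) and (23) also yield $\|B_h\|^2\ge c_6$. So (c) holds with any $\eta<\min\{c_5,c_6\}$. ∎

### F. Proof of Corollary IV.2

Scale the channel so that $V^\circ$ has spectrum $|H_1|^2$, with $H_1$ and $1/H_1$ stable and $H_1(0)=1$. Write $D_t=\sqrt Q\,W^2_{t-1}$, so that $H=(H_1,\sqrt Q\,z)$.

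Take a minimal realization of $(H_1,z)$ and multiply the second column of $B$ by $\sqrt Q$. Then $(A,b,C)$ does not depend on $Q$, and $b\ne0$ because $H_1$ is not constant. So Theorem III.1(c) applies for $Q\le\eta\max\{1,\sqrt\kappa\}$, with a suitable $\eta$.

The encoder here has different initial information, so we check both directions of (10).

For the converse, Appendix C applies unchanged with $(W_t)_{t\le0}$ in place of $S_1$.

For achievability, the encoder causally computes

$$\hat W=\big((V-\sqrt Q\,zW^2)/H_1,\ \ W^2\big).$$

Then $V=H\hat W$. The difference $\hat W-W$ depends only on $(W_t)_{t\le0}$ and has finite expected energy. So the proof of Lemma III.1 applies with $\hat W$ in place of $W$ and with zero initial state.

Here $f_{B_2}=\sqrt Q$ and $\|\Pi1\|^2=1-\varphi(0)^2$. Let $\mathcal P_1$ be the first term of (8). The capacity is then

$$R=\max\big\{-\log\varphi(0):\ \mathcal P_1(\varphi)+Q\big(1-\varphi(0)^2\big)\le\kappa\big\}.$$

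With $Q=0$, the same formula gives $C^{fb}$ at every positive power. By the concavity of $\Theta$, the bound $\Theta\ge1+\kappa$ and Lemma II.1(c), $C^{fb}$ is continuous and strictly increasing, and it tends to $0$ at zero power.

Put $\kappa'=\kappa-Q(1-e^{-2R})$. An optimal $\varphi$ satisfies $\mathcal P_1(\varphi)\le\kappa'$. Also $\mathcal P_1(\varphi)>0$, because $H_1\notin\varphi\mathcal H^2$. Hence $\kappa'>0$ and $C^{fb}(\kappa')\ge R$.

Suppose that this inequality is strict. Choose $\kappa''<\kappa'$ with $C^{fb}(\kappa'')=R$. For small $\varepsilon>0$, a Blaschke product attaining $C^{fb}(\kappa''+\varepsilon)$ has rate above $R$ and total power below $\kappa$. This is a contradiction, so (12) holds. The solution is unique because the right side of (12) is nonincreasing in $R$. ∎
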